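# Regularized Linear Classifiers: A Half-Sample Analysis and an Optimal Soft-Margin SVM Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a high-probability margin bound for the soft-margin support vector machine (SVM) under arbitrary label noise. The bound has leading constant one and improves as the training loss decreases. It has neither of the logarithmic factors that are unavoidable in bounds valid for all hyperplanes. In their place is a single logarithm of the penalty parameter $C$, and we show that this logarithm is necessary. More precisely, for data of radius $r$ and $Cr^2\ge2$, every term of the bound is optimal up to a numerical constant. The upper bound allows an unpenalized intercept and also holds for regularized logistic regression.

## 1 Introduction

Hanneke and Kontorovich (2026) recently gave a sharp analysis of the homogeneous hard-margin SVM. With probability at least $1-\delta$, if $n$ i.i.d. examples of norm at most $r$ are separable with margin $\gamma$, then its risk is $O\big(\frac1n(\frac{r^2}{\gamma^2}+\log\frac1\delta)\big)$. A bound valid for all large-margin hyperplanes needs an additional logarithm, so their result relies on the optimization problem that the SVM solves.

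That result requires separable data. In practice one uses the *soft-margin* SVM of Cortes and Vapnik (1995), which minimizes
$$\tfrac12\|w\|^2+C\sum_{i=1}^n\big(1-y_i(\langle w,x_i\rangle+b)\big)_+ .$$
For this algorithm, the sharpest distribution-free margin bounds holding with high probability have been those that apply to all hyperplanes. Larsen and Schalburg (2025) determined these up to constants, and they contain two logarithmic factors. To our knowledge, it has remained open whether the soft-margin SVM needs either one.

We answer this question in two parts. First, we prove an upper bound. Let $\hat L$ be the average hinge loss of the solution $\hat f=(\hat w,\hat b)$, and let $\hat K=1+r^2\|\hat w\|^2$. For $Cr^2\ge1$, with probability at least $1-\delta$, the risk exceeds the fraction of margin errors in the sample by at most
$$O\left(\sqrt{\frac{\hat L}{n}\Big(\hat K+\log\frac1\delta\Big)}+\frac1n\Big(\hat K\log\frac{Cr^2n\hat L}{\hat K}+\log\frac1\delta\Big)\right).$$
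The factor $\log(Cr^2n\hat L/\hat K)$ may be replaced by $\log(Cr^2)$. Hence no logarithmic factor remains when $Cr^2$ is a constant, as with the common choice of $C=1$ and a Gaussian kernel. A version for smaller $C$ gives a logarithm-free comparison with the hinge loss of any hyperplane.

Second, we prove a matching lower bound. It shows that the separable case is special: when $C$ is large, a bounded number of outliers can cost the SVM a factor of order $\log C$.

The proof studies the solutions obtained from many different halves of one sample. Convexity forces their margin violations to fall mostly within a single small set of points, where classical bounds are already sharp. Errors outside that set are controlled by extending the deletion count of Hanneke and Kontorovich (2026) to nonseparable data.

## 2 Main Results

### 2.1 Notation

Let $P$ be a distribution on pairs $(x,y)$, where $y\in\{-1,1\}$ and $x$ lies in the ball of radius $r$ of a separable Hilbert space. Let $S=\{(x_i,y_i)\}_{i=1}^n\sim P^n$. For $f(x)=\langle w,x\rangle+b$, define
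$$R_P(f)=P\big(yf(x)\le0\big),\qquad \hat R_S(f)=\frac1n\sum_{i=1}^n\varphi\big(y_if(x_i)\big),\qquad \varphi(t)=\min\{1,(1-2t)_+\}.$$
The ramp risk $\hat R_S(f)$ is at most the fraction of examples with $y_if(x_i)<1$. It is also at most the average hinge loss. We write $\log x=\max\{\ln x,1\}$. All constants, including those in $O(\cdot)$, are numerical.

Call $\ell:\mathbb R\to\mathbb R$ *admissible* if

- it is convex, nonincreasing and 1-Lipschitz;
- $\ell(0)\le1$, and $\ell(t)\ge\max\{0,-t\}$ for all $t$;
- every subgradient at a point $t<1$ is at most $-1/4$.

The hinge loss $(1-t)_+$ and the logistic loss $\ln(1+e^{-t})$ are admissible. Every admissible loss satisfies $(1-t)_+\le4\ell(t)$.

For a fixed $C>0$, let $\hat f=(\hat w,\hat b)$ be a measurably chosen minimizer of
$$\tfrac12\|w\|^2+C\sum_{i=1}^n\ell\big(y_i(\langle w,x_i\rangle+b)\big).\tag{1}$$
The intercept is either free in $\mathbb R$ or fixed at $0$. With the hinge loss this is the soft-margin SVM, and a minimizer always exists. For other losses it can fail to exist when all labels agree, and we make no claim on such samples. Define
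$$\hat K=1+r^2\|\hat w\|^2,\qquad \hat L=\frac1n\sum_{i=1}^n\ell\big(y_i\hat f(x_i)\big),\qquad \hat F=\hat L+\frac{\|\hat w\|^2}{2Cn}.$$
Thus $\hat K=1+r^2/\gamma^2$ for the margin $\gamma=1/\|\hat w\|$, and $\hat F$ is the optimal value of (1) divided by $Cn$.

### 2.2 A Margin Bound for the Soft-Margin SVM

Consider a hyperplane with $r^2/\gamma^2=K$ and a fraction $L_\gamma$ of margin errors. Rademacher analysis bounds its risk by $L_\gamma+O(\sqrt{(K+\log(1/\delta))/n})$ (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). Bounds that improve for small $L_\gamma$ were given by McAllester (2003) and by Grønlund, Kamma, and Larsen (2020). Their final form, due to Larsen and Schalburg (2025), is
$$L_\gamma+O\left(\sqrt{\frac{L_\gamma}{n}\Big(K\log\frac1{L_\gamma}+\log\frac1\delta\Big)}+\frac1n\Big(K\log\frac nK+\log\frac1\delta\Big)\right).\tag{2}$$
This is tight as a statement about all hyperplanes.

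Other analyses use the form of (1). Leave-one-out arguments avoid logarithms but bound only the expected risk (Jaakkola and Haussler, 1999; Joachims, 2000; Zhang, 2003). Uniform stability (Bousquet and Elisseeff, 2002) gives tail bounds with an additive term of order at least $Cr^2$. The high-probability bounds of Srebro, Sridharan, and Tewari (2010) for smooth losses have polylogarithmic factors.

**Our contribution.** We prove the following bound in Section 4.1.

**Theorem 1.** *Fix an admissible loss and $C>0$. For every $P$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_P(\hat f)\le\hat R_S(\hat f)+O\left(\sqrt{\frac{\hat F}{n}\Big(\hat K+\log\frac1\delta\Big)}+\frac1n\Big(\hat K\log\frac{Cr^2n\hat L}{\hat K}+\log\frac1\delta\Big)\right).$$

Since $\hat K\log(n\hat L/\hat K)\le\hat K+\sqrt{n\hat L\hat K}$, the theorem remains true with $\log(Cr^2)$ in place of $\log(Cr^2n\hat L/\hat K)$. If $Cr^2\ge1$, then $\hat F\le\hat L+\hat K/(2n)$, so $\hat F$ can be replaced by $\hat L$. If in addition $\hat L=0$, we recover the hard-margin rate $O((\hat K+\log(1/\delta))/n)$, however large $C$ is.

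When $Cr^2$ is constant and $\hat L=O(L_\gamma)$, Theorem 1 removes both logarithmic factors from (2). Bound (2) can still be smaller when the hinge loss is much larger than the fraction of margin errors.

### 2.3 A Matching Lower Bound

The next result, proved in Section 4.2, shows that each term in Theorem 1 is needed for the SVM itself.

**Theorem 2.** *There are constants $c,c_0>0$ with the following property. Let $C\ge1$, $K,H\ge c_0$ and $\delta\in(0,1/64]$. For all sufficiently large $n$, there is a distribution with $r=\sqrt2$ under which, with probability greater than $\delta$, the soft-margin SVM without intercept satisfies $\|\hat w\|^2\le K$, $n\hat L\le H$, and*
$$R_P(\hat f)\ge\hat R_S(\hat f)+\frac cn\left(\sqrt{H\Big(K+\log\frac1\delta\Big)}+K\log\frac{CH}{K}+\log\frac1\delta\right).$$

By rescaling, this covers all $Cr^2\ge2$. In that range Theorem 1 has the optimal joint dependence on the margin, the hinge loss, the penalty and the confidence. We do not claim optimality as $Cr^2\to0$.

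### 2.4 Competing with the Best Hinge Loss

For small $C$, Theorem 1 compares the SVM with every other hyperplane. Comparisons of this kind are known in expectation from the leave-one-out analyses cited above. The following high-probability version is proved in Section 4.3.

**Corollary 3.** *Fix $B,L>0$, and run the soft-margin SVM with $Cr^2=\min\{1,\sqrt{B/(nL)}\}$. With probability at least $1-\delta$, if some feasible $(w,b)$ with $r^2\|w\|^2\le B$ has average hinge loss at most $L$ on $S$, then*
$$R_P(\hat f)\le L+O\left(\sqrt{\frac Ln\Big(B+\log\frac1\delta\Big)}+\frac1n\Big(B+\log\frac1\delta\Big)\right).$$

## 3 Definitions and Theorems for Half-Samples

Replacing $(x,w,C)$ by $(x/r,rw,Cr^2)$ preserves the margins, $\hat K$, $\hat L$ and $\hat F$. We therefore take $r=1$.

Fix $2n$ examples $(x_i,y_i)$, and work in the finite-dimensional span of the $x_i$. Put $z_i=y_i(x_i,1)$, so that $\|z_i\|^2\le2$. Let $\pi$ be the uniform distribution on the $n$-element subsets $I$ of $[2n]=\{1,\dots,2n\}$. Write $\xi_i=\mathbb 1[i\in I]$ and $\sigma_i=2\xi_i-1$.

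Let $v_I=(w_I,b_I)$ be the chosen minimizer of (1) on the examples indexed by $I$. Define
$$m_i(I)=\langle v_I,z_i\rangle,\qquad F(I)=\sum_{i\in I}\ell(m_i(I))+\frac{\|w_I\|^2}{2C},\qquad \Delta(I)=-\sum_{i=1}^{2n}\sigma_i\varphi(m_i(I)).$$
So $\Delta(I)$ is the total ramp loss on the unused half minus that on the training half. For $K\ge1$, let
$$\mathcal I_K=\big\{I:\ v_I\text{ exists},\ \ 1+\|w_I\|^2\le K,\ \ |b_I|\le1+\|w_I\|\big\},\qquad \Gamma_K(I)=K\log\frac{CF(I)}K.$$
Every $I\in\mathcal I_K$ has $1+\|v_I\|^2\le3K$. We drop the argument $I$ when it is clear.

### 3.1 Basic Tools

The optimality conditions for (1) provide multipliers $\alpha_i=\alpha_i(I)$. They vanish for $i\notin I$ and satisfy $\alpha_i/C\in-\partial\ell(m_i)\subseteq[0,1]$ for $i\in I$. Moreover $w_I=\sum_i\alpha_iy_ix_i$, and $\sum_i\alpha_iy_i=0$ if the intercept is free. Thus every feasible $v'=(w',b')$ satisfies
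$$\sum_i\alpha_i\langle v',z_i\rangle=\langle w_I,w'\rangle.\tag{3}$$
Taking $v'=v_I$ gives
$$\sum_i\alpha_i\max\{1,m_i\}=\|w_I\|^2+\sum_i\alpha_i(1-m_i)_+\le4CF(I).\tag{4}$$

One can draw $I\sim\pi$ by pairing the indices uniformly at random and then choosing one index from each pair with independent fair coins. Conditioning on the pairing shows that, for reals $h_i$ and vectors $\mathbf h_i$,
$$\mathbb E_\pi\exp\Big(\sum_i\sigma_ih_i\Big)\le\exp\Big(\sum_ih_i^2\Big),\qquad \mathbb E_\pi\Big\|\sum_i\sigma_i\mathbf h_i\Big\|^2\le2\sum_i\|\mathbf h_i\|^2.\tag{5}$$
We also use the Donsker–Varadhan inequality
$$\mathbb E_\mu G\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^G.\tag{6}$$

The following lemma makes any finite family of vectors sub-Gaussian by reweighting it. It serves the same purpose as the Gaussian localization of Eldan (2020) and of El Alaoui and Montanari (2022).

**Lemma 4.** *Let $v_1,\dots,v_N$ lie in a Euclidean space, let $\tau>0$, and let $u$ maximize $Z(u)=\sum_je^{-\tau\|v_j-u\|^2/2}$. Draw $j$ with probability $e^{-\tau\|v_j-u\|^2/2}/Z(u)$, and put $v=v_j$. Then for every vector $h$,*
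$$\mathbb E\,e^{\langle h,v-u\rangle}\le e^{\|h\|^2/(2\tau)}.$$
*In particular, $\mathbb Ev=u$ and $\mathbb E\langle h,v-u\rangle^2\le\|h\|^2/\tau$.*

**Proof.** A maximizer exists because $Z$ is positive, continuous and vanishes at infinity. Expanding the square,
$$\mathbb E\exp\Big(\langle h,v-u\rangle-\frac{\|h\|^2}{2\tau}\Big)=\frac{Z(u+h/\tau)}{Z(u)}\le1.$$
The last two claims follow by expanding to second order at $h=0$. ∎

### 3.2 Counting Deletions

**Definition 5.** Let $\mathcal E\subseteq\mathcal I_K$ and $J\subseteq T\subseteq[2n]$. Denote by $\mathcal B(\mathcal E,T,J)$ the family of sets $B\subseteq J$ such that $T\setminus B\in\mathcal E$ and
$$m_i(T\setminus B)<\tfrac12\ \text{ for } i\in B,\qquad m_i(T\setminus B)\ge\tfrac34\ \text{ for } i\in J\setminus B.$$

Hanneke and Kontorovich (2026) counted deletion sets of this kind for the homogeneous hard-margin SVM by an entropy induction. They then converted the count into a risk bound with a ghost sample. The next two lemmas follow that plan. Here the points of $T\setminus J$ may have arbitrary margins, and the count comes from Lemma 4.

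**Lemma 6.** *There is a constant $c_1$ such that, if $F(I)\le F$ for all $I\in\mathcal E$ and $|T|=n+k$, then*
$$|\mathcal B(\mathcal E,T,J)|\le2^k\exp\big(c_1K\log(CF/K)\big).$$

**Proof.** Every $B$ in the family has size $k$. Write $w^B=w_{T\setminus B}$. Partition the family into $O(\sqrt K)$ classes, within each of which the intercepts differ by at most $1/16$. It suffices to bound the size of one nonempty class $\mathcal B$. If $B,B'\in\mathcal B$ and $i\in B'\setminus B$, then
$$y_i\langle w^B-w^{B'},x_i\rangle>\tfrac14-\tfrac1{16}>\tfrac18.\tag{7}$$

For $\tau\ge1$, define
$$\psi(\tau)=\max_{D\subseteq J,\ u}\ \ln\Big(2^{|D|}\sum_{B\in\mathcal B:\,B\supseteq D}e^{-\tau\|w^B-u\|^2/2}\Big).$$
Taking $D=\emptyset$ and $u=0$ gives $\psi(\tau)\ge\ln|\mathcal B|-\tau K/2$. By (7), at most one $w^B$ lies within distance $1/16$ of any given $u$. Also, the sum is empty when $|D|>k$. Hence $\limsup_{\tau\to\infty}\psi(\tau)\le k\ln2$. It remains to bound how fast $\psi$ decreases.

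Fix $\tau$ and a maximizing pair $(D,u)$. Draw $B,B'$ independently, with probabilities proportional to the terms of the sum. Lemma 4 applies to $w^B$. Let $\alpha_i,m_i$ be the multipliers and margins for $T\setminus B$, and let $\alpha_i',m_i'$ be those for $T\setminus B'$.

For $i\in J\setminus D$, put $p_i=\Pr(i\in B)$. Adding $i$ to $D$ multiplies the expression inside the logarithm by $2p_i$. So maximality gives $p_i\le1/2$. By (7), Lemma 4 and the Chernoff bound,
$$p_i/2\le p_i(1-p_i)\le\Pr\big(y_i\langle w^B-w^{B'},x_i\rangle>\tfrac18\big)\le e^{-\tau/256}.\tag{8}$$
Lemma 4 also gives $(\mathbb E(m_i-m_i')^2)^{1/2}\le\sqrt2+\frac1{16}\le\frac32$. Since $m_i>0$ when $i\notin B$, independence and Cauchy–Schwarz yield
$$(1-p_i)\,\mathbb E\big[-m_i'\mathbb 1[i\in B']\big]\le\mathbb E\big[(m_i-m_i')\mathbb 1[i\in B'\setminus B]\big]\le\tfrac32\sqrt{p_i}.$$
Using independence again,
$$\mathbb E\big[\alpha_i(m_i-m_i')\mathbb 1[i\in B']\big]\le p_i\,\mathbb E[\alpha_im_i]+3\sqrt{p_i}\,\mathbb E\alpha_i\le4\sqrt{p_i}\ \mathbb E[\alpha_i\max\{1,m_i\}].\tag{9}$$

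By (3),
$$\|w^B-w^{B'}\|^2=\sum_i(\alpha_i-\alpha_i')(m_i-m_i').$$
An index in both training sets contributes at most zero, by convexity of $\ell$. An index in neither contributes zero. The remaining indices lie in $J\setminus D$. By symmetry, (9), (8) and (4),
$$\mathbb E\|w^B-u\|^2=\tfrac12\mathbb E\|w^B-w^{B'}\|^2\le\sum_{i\in J\setminus D}\mathbb E\big[\alpha_i(m_i-m_i')\mathbb 1[i\in B']\big]\le24\,CF\,e^{-\tau/512}.$$
Using the same pair $(D,u)$ at $\tau+1$ and applying Jensen's inequality,
$$\psi(\tau+1)\ge\psi(\tau)+\ln\mathbb E\,e^{-\|w^B-u\|^2/2}\ge\psi(\tau)-12\,CF\,e^{-\tau/512}.$$

Sum this over $\tau=\tau_0,\tau_0+1,\dots$, where $\tau_0=512\log(CF/K)$. Since $CFe^{-\tau_0/512}\le K$, we get $\psi(\tau_0)\le k\ln2+O(K)$. Therefore $\ln|\mathcal B|\le k\ln2+\tau_0K/2+O(K)$. ∎

For $W\subseteq[2n]$, define
$$g_W(I)=\big|\{i\in W\setminus I:m_i(I)<\tfrac12\}\big|,\qquad t_W(I)=\big|\{i\in W\cap I:m_i(I)<\tfrac34\}\big|.$$
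The next lemma bounds the first count in terms of the second.

**Lemma 7.** *There is a constant $c_2$ such that, for every $K\ge1$ and $W\subseteq[2n]$,*
$$\mathbb E_\pi\Big[\mathbb 1[I\in\mathcal I_K]\ (9/8)^{g_W(I)}\,2^{-t_W(I)}\,e^{-c_2\Gamma_K(I)}\Big]\le1.$$

**Proof.** Partition $\mathcal I_K$ into the families $\mathcal E_j=\{I\in\mathcal I_K:j\le\Gamma_K(I)/K<j+1\}$ for $j\ge1$. Fix $j$. On $\mathcal E_j$ we have $F(I)\le Ke^{j+1}/C$.

Expand $(9/8)^{g_W(I)}=\sum_B8^{-|B|}$, where $B$ ranges over the subsets of the indices counted by $g_W(I)$. Group the pairs $(I,B)$ with $I\in\mathcal E_j$ according to $T=I\cup B$.

Fix $T$ of size $n+k$, and let $J$ be a uniformly random subset of $T\cap W$. Consider a pair $(I,B)$ in this group. With probability $2^{-k-t_W(I)}$, the set $J$ contains $B$ and avoids all indices counted by $t_W(I)$. In that event $B\in\mathcal B(\mathcal E_j,T,J)$. So by Lemma 6, the sum over this group satisfies
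$$\sum_{(I,B)}8^{-k}2^{-t_W(I)}\le4^{-k}\,\mathbb E_J|\mathcal B(\mathcal E_j,T,J)|\le2^{-k}e^{2c_1Kj}.$$

There are at most $\binom{2n}n$ sets $T$ of each size. Summing over $T$ and $k$ gives
$$\mathbb E_\pi\big[\mathbb 1[I\in\mathcal E_j](9/8)^{g_W}2^{-t_W}\big]\le2e^{2c_1Kj}.$$
With $c_2=2c_1+2$, the expectation in the lemma is at most $\sum_{j\ge1}2e^{-2Kj}\le1$. ∎

### 3.3 A Bound for Large Families of Half-Samples

Lemma 7 alone loses a constant factor on the training error. To avoid this loss, we apply it only on a set $W$ that contains few margin violations. We find such a set by averaging the multipliers.

**Theorem 8.** *There is a constant $c_3$ with the following property. Suppose $\mathcal E\subseteq\mathcal I_K$ has $\pi(\mathcal E)\ge e^{-\kappa}$, and $F(I)\le F$ for all $I\in\mathcal E$. Then some $I\in\mathcal E$ satisfies*
$$\Delta(I)\le c_3\Big(\sqrt{F(K+\kappa)}+\Gamma_K(I)+\kappa\Big).\tag{10}$$

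**Proof.** Apply Lemma 4 with $\tau=1$ to $(v_I)_{I\in\mathcal E}$. This gives a point $u$ and a distribution $\mu$ on $\mathcal E$. Unmarked expectations below are under $\mu$. Put $\Lambda=\kappa+3K/2$. Since $Z(u)\ge Z(0)\ge|\mathcal E|e^{-3K/2}$,
$$\mathrm{KL}(\mu\|\pi)+\tfrac12\mathbb E\|v_I-u\|^2=\ln\frac{\binom{2n}n}{Z(u)}\le\Lambda.\tag{11}$$

Let $\bar m_i=\mathbb Em_i=\langle u,z_i\rangle$. Let $a_i=\mathbb E[\alpha_i/C\mid i\in I]\in[0,1]$, with $a_i=0$ if $\mu(i\in I)=0$. Define the deterministic sets
$$U=\{i:a_i>1/8\},\qquad W=[2n]\setminus U.$$

*Step 1: $U$ is small.* By (4), $\sum_ia_i\mathbb E\xi_i=\mathbb E\sum_i\alpha_i/C\le4F$. Apply (5) and (6) to $-\frac12\sum_i\sigma_ia_i$. This gives
$$\tfrac12\sum_ia_i-4F\le\Lambda+\tfrac14\sum_ia_i^2.$$
Hence, with $Q=16F+4\Lambda$,
$$\sum_ia_i^2\le\sum_ia_i\le Q,\qquad|U|\le8Q.\tag{12}$$

*Step 2: a linear statistic is small.* Let $X=\sum_ia_i\,\mathbb E[\sigma_i(m_i-\bar m_i)]$. We use a Gaussian perturbation, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002; McAllester, 2003). Let $\tilde v=v_I-u+\eta$, where $\eta$ is an independent standard Gaussian vector.

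By (11), the law of $(I,\tilde v)$ has divergence at most $\Lambda$ from the product of $\pi$ and the standard Gaussian law. Under that product, (5) shows that for every $\lambda>0$ the variable
$$\exp\Big(\lambda\sum_ia_i\sigma_i\langle\tilde v,z_i\rangle-\lambda^2\sum_ia_i^2\langle\tilde v,z_i\rangle^2\Big)$$
has mean at most one. Under the actual law, Lemma 4 gives $\mathbb E\langle\tilde v,z_i\rangle^2\le2\|z_i\|^2\le4$. So (6) and (12) imply $\lambda X\le\Lambda+4\lambda^2Q$. Optimizing over $\lambda$,
$$X\le4\sqrt{\Lambda Q}.\tag{13}$$

*Step 3: $W$ contains few training violations.* By (3),
$$\mathbb E\sum_i\alpha_i(m_i-\bar m_i)=\mathbb E\langle w_I,w_I-\mathbb Ew_I\rangle\ge0.$$
Each variable $\alpha_i/C-a_i\xi_i$ has mean zero. So for arbitrary constants $\theta_i$,
$$\begin{aligned}\sum_i\mathbb E\Big[\Big(\frac{\alpha_i}C-a_i\xi_i\Big)(\theta_i-m_i)\Big]&=\sum_i\mathbb E\Big[\Big(\frac{\alpha_i}C-a_i\xi_i\Big)(\bar m_i-m_i)\Big]\\&\le\sum_ia_i\,\mathbb E[\xi_i(m_i-\bar m_i)]=\frac X2.\end{aligned}\tag{14}$$

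Indices with $\mu(i\in I)=0$ contribute nothing. For any other index, $a_i$ is an average of elements of the interval $\bigcup_t(-\partial\ell(t))$. We may therefore choose $\theta_i$ with $a_i\in-\partial\ell(\theta_i)$. By monotonicity of subgradients, every product on the left of (14) is then nonnegative.

If such an index lies in $W$, then $a_i\le1/8$, and admissibility forces $\theta_i\ge1$. If also $i\in I$ and $m_i<3/4$, then $\alpha_i/C\ge1/4$, and the product is at least $\frac18\cdot\frac14$. Thus (13) and (14) give
$$\mathbb E\,t_W(I)\le16X\le64\sqrt{\Lambda Q}.$$
Now Lemma 7, (6) and (11) yield
$$\ln(9/8)\,\mathbb E\,g_W(I)\le64\sqrt{\Lambda Q}+c_2\,\mathbb E\,\Gamma_K(I)+\Lambda.\tag{15}$$

*Step 4: uniform convergence on $U$.* Let
$$\Psi(I)=\sup_{\|v\|^2\le3K}\ \sum_{i\in U}(-\sigma_i)\,\varphi(\langle v,z_i\rangle).$$
Draw $I\sim\pi$ and condition on the pairing. Separating the first and second members of the pairs bounds $\Psi$ by two Rademacher suprema, each with at most $|U|$ terms. The contraction inequality (Ledoux and Talagrand, 1991) removes the 2-Lipschitz function $\varphi$ at the cost of a factor 2. So each supremum has mean at most $2\sqrt{3K}\sqrt{2|U|}\le5\sqrt{K|U|}$.

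Moreover, $\Psi$ depends on at most $|U|$ coins, and flipping one changes it by at most 2. The bounded differences inequality (McDiarmid, 1989), averaged over the pairing, gives for $\lambda>0$
$$\ln\mathbb E_\pi e^{\lambda\Psi}\le10\lambda\sqrt{K|U|}+\lambda^2|U|/2.$$
By (6), (11), (12) and $K\le\Lambda$,
$$\mathbb E\,\Psi(I)\le10\sqrt{K|U|}+\sqrt{2|U|\Lambda}=O(\sqrt{\Lambda Q}).\tag{16}$$

Finally, $\varphi$ takes values in $[0,1]$ and vanishes on $[1/2,\infty)$. Hence $\Delta(I)\le\Psi(I)+g_W(I)$ on $\mathcal E$. We have $\sqrt{\Lambda Q}=O(\sqrt{F(K+\kappa)}+K+\kappa)$ and $K\le\Gamma_K(I)$. So by (15) and (16), inequality (10) holds in $\mu$-expectation for a suitable $c_3$. It therefore holds for some $I\in\mathcal E$. ∎

### 3.4 The Size of the Optimal Value

A union bound over all scales of $F$ would introduce an iterated logarithm. We avoid it by showing that only a few scales occur. The argument linearizes the loss at a reference solution, a standard device for regularized kernel methods (see Steinwart and Christmann, 2008).

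**Lemma 9.** *There is a number $F^*\ge0$, not depending on $I$, such that for every $\delta\in(0,1)$ the following holds with $\pi$-probability at least $1-\delta/4$. For every $K$ with $I\in\mathcal I_K$,*
$$F(I)\le960K/\delta\qquad\text{or}\qquad F(I)\le2F^*\le4F(I).$$

**Proof.** We may assume that some $v_I$ exists. Then (1), taken on all $2n$ points with penalty $C/2$, also has a minimizer $v^*=(w^*,b^*)$. Indeed, its objective is coercive unless the intercept is free and all labels agree. In that case both problems have a minimizer exactly when $\ell$ attains its infimum.

Let $m_i^*$ be the margins of $v^*$, and write its multipliers as $Cs_i/2$ with $s_i\in[0,1]$. Put
$$F^*=\frac12\sum_{i=1}^{2n}\ell(m_i^*)+\frac{\|w^*\|^2}{2C},\qquad d_i=\ell(m_i^*)+s_im_i^*.$$
Comparing $v_I$ with $v^*$ shows that $F(I)\le2F^*$.

By convexity, $\ell(t)\ge d_i-s_it$ for all $t$. So $d_i\le\ell(0)\le1$. Also $d_i\ge0$, because $\ell(t)\ge\max\{0,-t\}$. Applying (3) and (4) to $v^*$ gives
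$$\frac12\sum_id_i=F^*+\frac{\|w^*\|^2}{2C}\le2F^*,\qquad\sum_is_i\le8F^*.$$
Thus the vectors $\mathbf h_i=(d_i,-s_iz_i)$ satisfy $\sum_i\|\mathbf h_i\|^2\le20F^*$. Using (3) for $v^*$ once more,
$$\begin{aligned}F(I)&\ge\sum_i\frac{1+\sigma_i}2\big(d_i-s_im_i(I)\big)+\frac{\|w_I\|^2}{2C}\\&=F^*+\frac{\|w_I-w^*\|^2}{2C}+\frac12\Big\langle(1,v_I),\sum_i\sigma_i\mathbf h_i\Big\rangle.\end{aligned}$$

By (5) and Markov's inequality, $\|\sum_i\sigma_i\mathbf h_i\|^2\le160F^*/\delta$ with probability at least $1-\delta/4$. On this event, $I\in\mathcal I_K$ implies $F(I)\ge F^*-\sqrt{120KF^*/\delta}$. If $F^*\ge480K/\delta$, this gives $F(I)\ge F^*/2$. Otherwise $F(I)\le2F^*\le960K/\delta$. ∎

## 4 Details of the Main Results

### 4.1 Proof of the Margin Bound

**Proof of Theorem 1.** Take $r=1$ and put $\lambda=\log(1/\delta)$. Draw $2n$ i.i.d. examples and an independent $I\sim\pi$. The examples inside and outside $I$, each taken in index order, form independent samples $S,S'\sim P^n$. Note that $F(I)=n\hat F$.

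Condition on the $2n$ examples. For each integer $K\ge1$, let
$$\mathcal F_K=\{2^j:j=0,1,\dots,\ 2^j\le2000K/\delta\}\cup\{2F^*\},\qquad\kappa_K=\ln\frac{2^{K+2}|\mathcal F_K|}\delta=O(K+\lambda).$$
For $F\in\mathcal F_K$, consider the family of all $I\in\mathcal I_K$ with $F(I)\le F$ that violate (10) with $\kappa=\kappa_K$. By Theorem 8, it has $\pi$-probability less than $e^{-\kappa_K}$. The union of these families over all $K$ and $F$ has probability at most $\delta/4$.

So with probability at least $1-\delta/2$, the set $I$ avoids this union and satisfies the conclusion of Lemma 9. Suppose this happens and $|\hat b|\le1+\|\hat w\|$. Then $I\in\mathcal I_K$ for $K=\lceil\hat K\rceil\le2\hat K$. Also, some $F\in\mathcal F_K$ satisfies $F(I)\le F\le\max\{1,4F(I)\}$. Since $CF(I)\le Cn\hat L+\hat K/2$, inequality (10) gives $\Delta(I)\le O(M)$, where
$$M=\sqrt{n\hat F(\hat K+\lambda)}+\hat K\log\frac{Cn\hat L}{\hat K}+\lambda.$$
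Therefore the number $N'$ of errors of $\hat f$ on $S'$ is at most $n\hat R_S(\hat f)+O(M)$.

We now remove the conditioning. Given $S$, the variable $N'$ is binomial with mean $nR_P(\hat f)$. By the multiplicative Chernoff bound, with probability at least $1-\delta/4$,
$$nR_P(\hat f)\le N'+O\big(\sqrt{N'\lambda}+\lambda\big).\tag{17}$$
Since $\varphi\le4\ell$, we have $\hat R_S(\hat f)\le4\hat F$. Thus $\sqrt{N'\lambda}=O(M)$, and $nR_P(\hat f)\le n\hat R_S(\hat f)+O(M)$.

It remains to treat the case $|\hat b|>1+\|\hat w\|$. Then $\hat f$ has constant sign and $|\hat f|>1$ on the unit ball. So $R_P(\hat f)$ and $\hat R_S(\hat f)$ are the true and empirical error rates of one of the two constant classifiers. With probability at least $1-\delta/4$, the analogue of (17) holds on $S$ for both of them. This gives the same conclusion. The failure probabilities sum to at most $\delta$. ∎

### 4.2 Proof of the Lower Bound

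**Proof of Theorem 2.** In all the constructions the label is $+1$, and $e_0,e_1,\dots$ are orthonormal. We specify finitely many atoms. An atom of *intensity* $\lambda$ has probability $\lambda/n$.

The remaining probability is placed on one unit vector orthogonal to all the atoms. This vector appears in the sample with probability tending to one. Since $C\ge1$, it then adds 1 to $\|\hat w\|^2$, has margin 1, and does not affect the other coordinates.

As $n\to\infty$, the counts of the atoms converge in total variation to independent Poisson variables. It suffices to obtain probability at least $2\delta$ in this limit. Let $G$ be $nR_P(\hat f)$ minus the number of training examples with margin less than 1. Then $G\le n(R_P(\hat f)-\hat R_S(\hat f))$. We give one construction for each term, and use the one whose term is largest.

*The terms involving $\delta$.* Let $h=\lfloor H\rfloor$ and $t=\max\{\frac14\ln\frac1\delta,\sqrt{\frac h2\ln\frac1\delta}\}$. Give the point $x=0$ intensity $h+t$. If it appears at most $h$ times, then $n\hat L\le H$ and $G\ge t$.

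Let $p$ be the probability of this event. Under intensity $h$, the event has probability at least $1/2$. Also
$$\mathrm{KL}\big(\mathrm{Poi}(h)\,\|\,\mathrm{Poi}(h+t)\big)=t-h\ln(1+t/h)\le\min\Big\{t,\frac{t^2}{2h}\Big\}\le\frac14\ln\frac1\delta.$$
By data processing, $\frac12\ln\frac1p-\ln2\le\frac14\ln\frac1\delta$. Hence $p\ge\sqrt\delta/4\ge2\delta$.

*The term $K$.* Let $d=\lfloor K\rfloor-1$, and give each of $e_1,\dots,e_d$ intensity 1. The coordinate $\hat w_j$ is 1 if $e_j$ appears and 0 otherwise. Thus $\hat L=0$, $\|\hat w\|^2\le K$, and $G$ is the number of absent atoms. For large $c_0$, this is at least $d/4$ with probability at least $1/2$.

*The term $\sqrt{HK}$.* By the previous case, we may assume $H\ge K$. Give each of $\pm e_1,\dots,\pm e_d$ intensity $\lambda=H/(4d)\ge1/4$. Let $A_j$ and $B_j$ be the counts of $e_j$ and $-e_j$. Since $C\ge1$, we have $\hat w_j=\operatorname{sign}(A_j-B_j)$, with value 0 in a tie. So $\|\hat w\|^2\le K$ and $n\hat L\le\sum_j(A_j+B_j)$. The last sum is Poisson with mean $H/2$. Furthermore,
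$$G=\sum_jG_j,\qquad G_j=\big(\lambda-\min\{A_j,B_j\}\big)\big(1+\mathbb 1[A_j=B_j]\big).$$

The extra term for ties has mean $\lambda\Pr(B_j=A_j)-\lambda\Pr(B_j=A_j+1)$, which is nonnegative by Cauchy–Schwarz. Hence $\mathbb EG_j\ge\frac12\mathbb E|A_j-B_j|$. The variable $A_j-B_j$ has second moment $2\lambda$ and fourth moment $2\lambda+12\lambda^2\le20\lambda^2$. So Hölder's inequality gives $\mathbb EG_j\ge0.3\sqrt\lambda$.

The $G_j$ are independent, and $\mathbb EG_j^2\le8\lambda$. For large $c_0$, Chebyshev's inequality shows that with probability at least $1/2$, both $n\hat L\le H$ and $G\ge0.15\,d\sqrt\lambda=\Omega(\sqrt{HK})$.

*The term $K\log(CH/K)$.* If $C<4$ or $CH<3K$, this term is $O(K+\sqrt{HK})$. So assume $C\ge4$ and $CH\ge3K$. Let $N=\lfloor CH/6\rfloor$, which is at least $CH/7$ for large $c_0$. Take the atoms
$$x^{(0)}=-e_0-\frac1N\sum_{j=1}^Ne_j,\qquad x^{(j)}=e_0+e_j\quad(1\le j\le N).$$
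All have norm at most $\sqrt2$. Give the outlier $x^{(0)}$ intensity $H/3$, and give each other atom intensity $\lambda=\ln(30N/K)\ge\log(CH/K)$.

Let $h$ be the count of $x^{(0)}$, and let $k$ be the number of other atoms that are absent. Then $k$ is binomial with mean $K/30$. For large $c_0$, with probability at least $1/4$,
$$H/6\le h\le H/3,\qquad K/60\le k\le K/15.$$
On this event, put $s=Ch/N\in[1,3]$ and $q=(1+sk)/(N-k+1)$. Since $4k\le N$, we have $q\in(0,1]$.

Assign total multiplier $Ch$ to $x^{(0)}$, and total multiplier $s+q\le C$ to each $x^{(j)}$ that is present. The resulting vector $w$ has
$$w_0=1-q,\qquad w_j=q\ \text{ if }x^{(j)}\text{ is present},\qquad w_j=-s\ \text{ if }x^{(j)}\text{ is absent}.$$
Each present $x^{(j)}$ has margin exactly 1. The outlier has margin $-(1-q)(1+1/N)\in[-2,0]$. The optimality conditions therefore hold, and $w$ is the SVM solution on these coordinates.

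Each absent atom has margin $1-q-s<0$. Consequently,
$$n\hat L\le3h\le H,\qquad\|\hat w\|^2=1+(1-q)^2+(N-k)q^2+ks^2\le3+12k\le K,$$
and
$$G=\frac H3-h+k\lambda\ge\frac K{60}\log\frac{CH}K.\qquad∎$$

### 4.3 Proof of the Comparison with the Best Hinge Loss

**Proof of Corollary 3.** Put $\varepsilon=Cr^2\le1$, $F=n\hat F$, $k=r^2\|\hat w\|^2$ and $\lambda=\log(1/\delta)$. For the hinge loss,
$$n\hat R_S(\hat f)\le n\hat L=F-\frac k{2\varepsilon}.$$
In particular $k\le2\varepsilon F$. It follows that $\hat K\log(\varepsilon n\hat L/\hat K)\le\hat K+\varepsilon F\le1+3\varepsilon F$. So on the event of Theorem 1, for a constant $c$,
$$nR_P(\hat f)\le F-\frac k{2\varepsilon}+c\sqrt{Fk}+O\big(\varepsilon F+\sqrt{F\lambda}+\lambda\big)\le F+O\big(\varepsilon F+\sqrt{F\lambda}+\lambda\big).$$
The second inequality uses $c\sqrt{Fk}\le k/(2\varepsilon)+c^2\varepsilon F/2$.

If a comparator as in the statement exists, optimality gives $F\le nL+B/(2\varepsilon)$. By the choice of $\varepsilon$, we have $B/\varepsilon\le B+\sqrt{nLB}$ and $\varepsilon nL\le\sqrt{nLB}$. Substituting these bounds proves the claim. ∎
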